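\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\nR}{\mathbb{R}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\tran}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The AC Reinforcement That Replaces a Hybrid Transmission Grid: Tight Bounds for Lossless Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

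\begin{abstract}
Converting the lines outside a spanning tree to high-voltage direct current (HVDC) makes all line flows controllable and can raise the capacity of a grid. The conventional alternative is to add AC circuits. This paper determines how much AC reinforcement is needed, in the worst case, to serve the same load cases as the hybrid grid. The grid is lossless with regulated voltages, existing lines stay in service, and reinforcement is continuous and measured in line volume, i.e., rating times angle limit. For $n$ buses and $K$ load cases, the ratio of added to existing volume has the order
\[
\min\big\{\sqrt K,\ \sqrt{\ln n\,\ln(\mathrm e+K/\ln n)},\ \ln n\big\}
\]
with matching upper and lower bounds. This holds for the linearized power flow and, for sufficiently small angle limits, for the nonlinear one. Over grids of all sizes and all angle limits below $90^\circ$, the worst-case ratio is exactly $K/4$ for $K\leq4$ and $\sqrt K-1$ otherwise, and one convex program yields a reinforcement within this bound. The main tool is a new localization inequality for $K$ electrical flows in an arbitrary weighted graph.
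\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{enewable} generation confronts a transmission grid with many different injection patterns. In a meshed AC grid, Kirchhoff's voltage law dictates how each pattern spreads over the lines, so one line may congest while others have capacity to spare. Hotz and Utschick~\cite{Hotz} proposed to keep a spanning tree in AC operation and to convert the other lines to high-voltage direct current (HVDC). They proved that optimal power flow without lower injection bounds then has an exact convex relaxation, as Farivar and Low~\cite{Farivar} had done for phase shifters. They also observed a capacity gain on a five-bus system and left the profitability of the conversion open.

Profitability depends on the price of the alternative. A planner can forgo converters and add parallel AC circuits until every load case of the hybrid grid is served. The amount required is hard to predict, because a new circuit also lowers the reactance of its corridor and shifts the flows of all load cases. The same difficulty arises in expansion planning, where the transport model~\cite{Garver} treats all flows as controllable. Its error has been studied numerically~\cite{Neumann20}, and the coupling of rating and reactance is commonly handled by heuristics~\cite{Neumann19}. Ghosh \emph{et al.}~\cite{Ghosh} and Johnson and Chertkov~\cite{Johnson} size lines by convex optimization, but they minimize dissipation and do not enforce ratings.

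Consequently, this work asks how much AC reinforcement full flow control can be worth. For lossless grids with regulated voltages and small angle limits, the worst case is determined up to absolute constants for every number $n$ of buses and $K$ of load cases. It grows like $\sqrt K$ until $K$ reaches $\ln n$, then like $\sqrt{\ln n\,\ln(\mathrm e+K/\ln n)}$, and it saturates at $\ln n$. The worst case over all grid sizes is determined exactly, without a small-angle assumption. For example, $25\%$ more line volume always replaces flow control for one load case, and no smaller percentage does.

The closest mathematical results concern the localization of electrical flows. Schild \emph{et al.}~\cite{Schild} bounded the norm of the entrywise absolute transfer current matrix by $O(\ln^2n)$, and Gurel-Gurevich \emph{et al.}~\cite{GNS} obtained the optimal order $\ln n$. The latter bound is used in~\cite{Single} to show that suitable resistances make a single electrical routing an optimal oblivious routing. The regime $\ln n$ below is a counterpart of that result in which rating and susceptance grow together. For $K$ flows, the bound of~\cite{GNS} and a summation of energies give $\min\{\sqrt K,\ln n\}$. This is not the true order: for $K=\ln^2n$, it is replaced here by $\sqrt{\ln n\,\ln\ln n}$.

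\subsection{Contributions and Outline}

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:problem} states the two main results. Section~\ref{sec:construction} constructs the reinforcements, by a convex program for the exact bound and by a fixed point for the general one. The second construction is an existence proof. It rests on a localization inequality for $K$ flows, which is the main technical contribution and is proven in Section~\ref{sec:localization}. Section~\ref{sec:worst} presents the matching worst-case grids, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Vectors are identified with functions on buses or lines. Products, quotients, and inequalities between them are componentwise, and $0/0=0$. The support of $f$ is $\supp f$, the indicator of a set $\sS$ is $\one_\sS$, and $L^+$ is the pseudoinverse of $L$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

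\section{System Model}
\label{sec:model}

\subsection{Architecture}

The grid is a connected multigraph without self-loops, with buses $\sV$ and arbitrarily oriented lines $\sE$. For a line $e$ from $v$ to $v'$, let $\nabla_e\theta=\theta_v-\theta_{v'}$. Thus, line flows $f\in\nR^\sE$ produce the injections $\nabla\tran f$. The Laplacian for the susceptances $w$ is $L_w=\nabla\tran\diag(w)\nabla$. A \emph{hybrid grid} results from replacing the lines outside a spanning tree by bidirectional HVDC lines of equal rating~\cite{Hotz}.

\subsection{Electrical Model}

All lines are lossless, and all voltage magnitudes are regulated to $1$\,p.u. Unlike in~\cite{Hotz}, reactive power is not constrained. Line $e$ has a susceptance $b_e>0$ and an angle limit $\delta_e\in(0,\pi/2)$, and $\bar\delta=\max_e\delta_e$. Its flow is $b_e\sigma(\nabla_e\theta)$ and its rating is $c_e=b_e\sigma(\delta_e)$. Here, $\sigma$ is either the \emph{sine law} $\sigma(x)=\sin x$ of the lossless AC power flow (cf.~\cite{Bienstock}) or the \emph{linear law} $\sigma(x)=x$ of the ``DC power flow''.

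\begin{definition}
A \emph{load case} is a vector $d\in\nR^\sV$ of net injections. The susceptances $w$ \emph{serve} $d$ if there is a $\theta\in\nR^\sV$ with
\begin{equation}
\nabla\tran\big(w\,\sigma(\nabla\theta)\big)=d\,,\qquad|\nabla\theta|\leq\delta\;.
\end{equation}
\end{definition}

\begin{definition}
For $\alpha>0$, a load case $d$ is \emph{$\alpha$-transportable} if $d=\nabla\tran f$ for some $f$ with $|f|\leq\alpha c$.
\end{definition}

\begin{proposition}
For every spanning tree, the hybrid grid can serve exactly the $1$-transportable load cases.
\end{proposition}
\begin{IEEEproof}
Feasible flows respect the ratings. Conversely, HVDC flows are set directly, and any angle differences on a tree are realized by some bus angles.
\end{IEEEproof}

Hence, $\alpha=1$ describes the hybrid grid. Values $\alpha<1$ describe operation with a margin, and values $\alpha>1$ cover an additional uprating of lines by a factor of at most $\alpha$.

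\section{Reinforcement Problem}
\label{sec:problem}

\subsection{Objective}

Parallel circuits increase the susceptance and the rating of a line in proportion, while its angle limit is unchanged.

\begin{definition}
A \emph{reinforcement} is a vector $w\geq b$. The \emph{existing volume} and the \emph{added volume} are
\begin{equation}
V=\sum_{e}c_e\delta_e\,,\qquad U(w)=\sum_{e}(w_e-b_e)\,\sigma(\delta_e)\,\delta_e\;.
\end{equation}
An \emph{instance} is a grid with a set of load cases. Its \emph{reinforcement ratio} $R$ is the infimum of $U(w)/V$ over the reinforcements that serve all of these load cases.
\end{definition}

\begin{remark}
For thermally limited lines of one conductor type and voltage level, $\sigma(\delta_e)$ is proportional to length. To first order in the angles, volume is then measured in MW\,km and agrees with the conductor cost in~\cite{Johnson}. If the price per volume varies by some factor among the lines, the upper bounds below hold for relative cost after multiplication by that factor.
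\end{remark}

\subsection{Worst-Case Reinforcement Ratio}

For $x\geq0$, $n\geq4$, and $K\in\{1,2,\ldots,\infty\}$, define
\begin{align}
\kappa(x)&=\max_{0\leq u\leq1}(xu-u^2)=\begin{cases}x^2/4&\text{if }x\leq2\\x-1&\text{if }x\geq2\end{cases}\\
\Gamma&=\min\big\{\sqrt K,\ \sqrt{\Lambda\ln(\mathrm e+K/\Lambda)},\ \Lambda\big\}
\end{align}
where $\Lambda=\ln n$. The value $K=\infty$ permits any set of load cases.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2>0$ such that the following holds for all $n\geq4$, $K$, and $\alpha>0$. Consider the instances with at most $n$ buses and at most $K$ load cases, each of which is $\alpha$-transportable.
\begin{enumerate}
\item Every such instance satisfies $R\leq\kappa(C_2\tau\alpha\Gamma)$, where $\tau=1$ for the linear law and $\tau=\max\{1,\bar\delta\sqrt\Gamma\}$ for the sine law.
\item For either law, there are such instances with arbitrarily small $\bar\delta$ and $R\geq\kappa(C_1\alpha\Gamma)$.
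\end{enumerate}
\end{theorem}

For $\alpha=1$, the worst-case ratio is therefore of order $\Gamma$ under the linear law, and under the sine law with $\bar\delta^2\Gamma\leq1$. If the grid size is unrestricted, the constant is known as well.

\begin{theorem}\label{thm:exact}
For either law, every finite $K$, and every $\alpha>0$, the supremum of $R$ over all instances with $K$ $\alpha$-transportable load cases equals $\kappa(\alpha\sqrt K)$. For each such instance, the Lagrange multipliers of the convex program~\eqref{eq:program} give a reinforcement that serves all load cases with $U(w)\leq\kappa(\alpha\sqrt K)V$.
\end{theorem}

\begin{corollary}
For $K$ balanced load cases, one linear and one convex program yield a reinforcement that serves them and whose total volume $V+U(w)$ is within the factor $1+\kappa(\sqrt K)$ of the minimum.
\end{corollary}
\begin{IEEEproof}
Minimize the total volume subject to all load cases being $1$-transportable in the reinforced grid. This linear program is a relaxation. Apply Theorem~\ref{thm:exact} to its optimal grid.
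\end{IEEEproof}

\section{Construction of the Reinforcement}
\label{sec:construction}

\subsection{Convex Program}

To prove the upper bound in Theorem~\ref{thm:exact}, let $H(x)=\int_0^x\sigma$. For the load cases $d^1,\ldots,d^K$, consider
\begin{subequations}\label{eq:program}
\begin{align}
&\underset{\theta^1,\ldots,\theta^K}{\text{maximize}}&&\sum_k\Big((d^k)\tran\theta^k-\sum_eb_eH(\nabla_e\theta^k)\Big)\\
&\text{subject to}&&\sum_kH(\nabla_e\theta^k)\leq H(\delta_e)\,,\quad\forall e\in\sE\label{eq:program:c}
\end{align}
\end{subequations}
on the open domain $|\nabla\theta^k|<\pi/2$, where $H$ is convex. The constraints imply $|\nabla\theta^k|\leq\delta$. The feasible set is thus compact up to constant angle shifts, and zero is strictly feasible. Hence, an optimizer and multipliers $\nu_e\geq0$ for~\eqref{eq:program:c} exist. With $w=b+\nu$, stationarity reads
\begin{equation}\label{eq:stationary}
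\nabla\tran\big(w\,\sigma(\nabla\theta^k)\big)=d^k
\end{equation}
so $w$ serves all load cases.

Let $x_{ek}=|\nabla_e\theta^k|$ and $u_{ek}=x_{ek}/\delta_e$. For both laws, the functions $\sigma(x)/x$, $H(x)/x^2$, and $x\sigma(x)/H(x)$ are nonincreasing on $(0,\pi/2)$; for the sine law, the last one is $x\cot(x/2)$. The first property gives $\sigma(x_{ek})\geq u_{ek}\sigma(\delta_e)$, and the second gives $\sum_ku_{ek}^2\leq1$. If $\nu_e>0$, then~\eqref{eq:program:c} is tight and the third gives $\sum_kx_{ek}\sigma(x_{ek})\geq\delta_e\sigma(\delta_e)$. Multiplying~\eqref{eq:stationary} by $\theta^k$ and using $(d^k)\tran\theta^k\leq\alpha\sum_ec_ex_{ek}$ yields
\begin{align*}
U(w)&\leq\sum_{e,k}\nu_ex_{ek}\sigma(x_{ek})\\
&=\sum_k(d^k)\tran\theta^k-\sum_{e,k}b_ex_{ek}\sigma(x_{ek})\\
&\leq\sum_ec_e\delta_e\sum_k(\alpha u_{ek}-u_{ek}^2)\leq\kappa(\alpha\sqrt K)\,V
\end{align*}
where the last step is the Cauchy--Schwarz inequality. For $K=\alpha=1$, the constant $1/4$ arises as in the price of anarchy for affine latencies~\cite{Correa}.

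\subsection{Fixed Point}

The constraint~\eqref{eq:program:c} adds up the loadings of a line over all load cases. Theorem~\ref{thm:main} requires control of their maximum instead.

\begin{theorem}\label{thm:local}
There is an absolute constant $C_0\geq1$ with the following property. Consider a connected multigraph with at most $n$ vertices and any positive $w,c\in\nR^\sE$. Let $f^k$ be at most $K$ flows with $|f^k|\leq c$, and let $\theta^k=L_w^+\nabla\tran f^k$. Then,
\begin{equation}\label{eq:local}
\sum_ew_e\sup_k(\nabla_e\theta^k)^2\leq C_0^2\,\Gamma^2\sum_e\frac{c_e^2}{w_e}\;.
\end{equation}
\end{theorem}

This is proven in Section~\ref{sec:localization}. For $K=\infty$, it is the theorem of~\cite{GNS} up to the constant.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
After taking its closure, the set of load cases is compact. Let $\tau'=1$ for the linear law and $\tau'=\sqrt{C_0}\,\tau$ for the sine law, and set $\delta_e'=\delta_e/\tau'$. Define $\sigma_e(x)=\sigma(x)$ for $|x|\leq\delta_e'$ and $\sigma_e(x)=x\sigma(\delta_e')/\delta_e'$ otherwise. Since $|x-\sin x|\leq|x|^3/6$,
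\begin{equation}\label{eq:nearlinear}
|x-\sigma_e(x)|\leq|x|/(2C_0\Gamma)\;.
\end{equation}
The slopes of $\sigma_e$ are bounded away from zero. For every $w>0$, the power flow equations with the laws $\sigma_e$ therefore have a unique zero-mean solution $\theta^k$, which is continuous in $w$ and $d^k$. Hence, $G_e(w)=\max_k|\nabla_e\theta^k|$ is continuous.

Write $d^k=\nabla\tran f^k$ with $|f^k|\leq\alpha c$. Then $L_w\theta^k=\nabla\tran\tilde f^k$, where
\[
\tilde f_e^k=f_e^k+w_e\big(\nabla_e\theta^k-\sigma_e(\nabla_e\theta^k)\big)\;.
\]
By~\eqref{eq:nearlinear}, $|\tilde f^k|\leq\alpha c+wG/(2C_0\Gamma)$. With $\|G\|_w^2=\sum_ew_eG_e^2$, Theorem~\ref{thm:local} gives
\[
\|G\|_w\leq C_0\Gamma\alpha\,\|c/w\|_w+\|G\|_w/2\;.
\]
Set $X=2\tau'C_0\Gamma\alpha$ and $Y=\max\{1,X\}$. As $c_e^2/b_e\leq c_e\delta_e$, every $w\geq Yb$ satisfies
\begin{equation}\label{eq:apriori}
\sum_ew_e(\tau'G_e)^2\leq X^2V/Y\;.
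\end{equation}
Choose $W_e>Yb_e$ with $W_e\delta_e^2>X^2V$. Map each $w$ in the box $\prod_e[Yb_e,W_e]$ to the projection of $w+G(w)-\delta'$ onto this box. By Brouwer's theorem, there is a fixed point $w$.

If $G_e>\delta_e'$, then $w_e=W_e$, which contradicts~\eqref{eq:apriori}. Thus $G\leq\delta'$, the laws $\sigma_e$ agree with $\sigma$ on all solutions, and $w$ serves all load cases. Furthermore, $w_e>Yb_e$ implies $\tau'G_e=\delta_e$. By~\eqref{eq:apriori},
\[
U(w)\leq(Y-1)V+X^2V/Y=\kappa(2X)\,V
\]
which proves the claim with $C_2=4C_0^{3/2}$.
\end{IEEEproof}

\section{Localization of Several Electrical Flows}
\label{sec:localization}

In the following, Theorem~\ref{thm:local} is proven. Each line is assigned to its worst load case, and the lines of each load case are spread over the grid by a diffusion. The estimate is the geometric mean of two entropies that this diffusion consumes. The first belongs to the starting bus and is at most $\ln n$; its use adapts the entropy argument of~\cite{GNS}. The second belongs to the load case and is of order $\ln(\mathrm e+K/\Lambda)$ after a truncation.

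Exploiting the second entropy requires orthogonality between diffusion times on small parts of a graph with no geometric regularity. This is achieved by partial balayage~\cite{Gustafsson}, i.e., by an obstacle problem. The idea of substituting an obstacle problem for a Calder\'on--Zygmund decomposition is due to Ouyang \emph{et al.}~\cite{Ouyang}. Here, it is applied to a resolvent, separately for every time and density level.

\subsection{Mathematical Preliminaries}

Let $L=L_w$, and let $\mu$ be a probability vector on $\sV$ with
\begin{equation}\label{eq:mu}
\sum_{e\ni v}c_e^2/w_e\leq\mu_v\,,\quad\forall v\in\sV\;.
\end{equation}
Define $\av f=\sum_v\mu_vf_v$, $\Delta=\diag(\mu)^{-1}L$, and
\[
E(f,g)=f\tran Lg=\av{f\Delta g}\,,\qquad\|\nabla f\|_c=\sum_ec_e|\nabla_ef|\;.
\]
For $t>0$, the matrix $T=I+t\Delta$ is strictly diagonally dominant with nonpositive off-diagonal entries. It obeys the \emph{maximum principle}: if $Tf\geq0$ on a set and $f\geq0$ outside it, then $f\geq0$. The inverse $T^{-1}$ has positive entries, preserves constants, and is self-adjoint with respect to $\mu$. Fix $t_0>0$ and let $t_j=4^jt_0$ and $T_j=I+t_j\Delta$.

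\begin{lemma}\label{lem:orth}
If $\phi=\sum_{j=1}^Jt_jT_j^{-1}g_j$, then $E(\phi,\phi)\leq\sum_jt_j\av{g_j^2}$.
\end{lemma}
\begin{IEEEproof}
Expand in eigenvectors of $\Delta$. By the Cauchy--Schwarz inequality, it suffices that $\sum_jt_j\xi/(1+t_j\xi)^2\leq1$ for all $\xi\geq0$. The function $\mathrm e^s/(1+\mathrm e^s)^2$ is unimodal with maximum $1/4$ and integral $1$. The sum is thus at most $1/4+1/\ln4<1$.
\end{IEEEproof}

The next lemma sweeps a source with the weight $\omega$ into a region with the capacity $\chi$. The resolvent of the source changes only on a controlled set $\sS$.

\begin{lemma}\label{lem:sweep}
Let $\omega,\chi\geq0$ have disjoint supports. Let $q$ satisfy $Tq\geq0$ and $q=1$ on $\supp\chi$. There is a set $\sS\supseteq\supp\omega$, empty if $\omega=0$, with $\av{\chi\one_\sS}\leq\av{q\omega}$ and the following property. Every $g$ with $\supp g\subseteq\supp\omega$ can be written as $g=T\psi+\tilde g$, where $\supp\psi\subseteq\sS$, $\supp\tilde g\subseteq\supp\chi$, $\psi\tilde g\geq0$, and
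\[
\av{\tilde g^2/\chi}\leq\av{qg^2/\omega}\;.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:sweep}.
\end{IEEEproof}

The mass that passes from high to low density within the time $t$ is bounded by an entropy production.

\begin{lemma}\label{lem:leak}
Let $r,\rho>0$ satisfy $Tr\geq\rho$. For $\lambda\in2^{\mathbb Z}$, set $\sL_\lambda=\{r\leq\lambda\}$ and $\sH_\lambda=\{r\geq4\lambda\}$. Define $q_\lambda$ by $q_\lambda=1$ on $\sL_\lambda$ and $Tq_\lambda=0$ elsewhere. Then $0\leq q_\lambda\leq1$, $Tq_\lambda\geq0$, and
\[
\sum_\lambda\av{\rho\,q_\lambda\one_{\sH_\lambda}}\leq9\,t\,E(r,\ln r)\;.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:leak}.
\end{IEEEproof}

\subsection{Weighted Gradient Estimate}

The three lemmas yield an estimate whose constant depends neither on the graph nor on the number $J$ of diffusion times.

\begin{theorem}\label{thm:weighted}
For $j=1,\ldots,J$, let $r_j,\rho_j>0$ satisfy $T_jr_j\geq\rho_j$, and let $g_j\in\nR^\sV$. Define
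\begin{align*}
A_j&=t_j\av{g_j^2/\rho_j}\\
B_j&=t_jE(r_j,\ln r_j)+\av{(\sqrt{\rho_j}-\sqrt{r_j})^2}
\end{align*}
as well as $A=\sum_jA_j$ and $B=\av{\max_jr_j}+\sum_jB_j$. Under~\eqref{eq:mu},
\begin{equation}
\Big\|\nabla\sum_jt_jT_j^{-1}g_j\Big\|_c\leq C\sqrt{AB}\;.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:weighted}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:local}}

\subsubsection{Reduction}
Electrical flows minimize energy, so $E(\theta^k,\theta^k)\leq\sum_ec_e^2/w_e$. Summation over $k$ proves~\eqref{eq:local} with the factor $K$, which settles the case $K\leq\Lambda$. Moreover, after taking the closure of the set of flows, one worst flow per pair of vertices suffices. Thus $K$ can be replaced by $\min\{K,n^2\}$. It remains to prove~\eqref{eq:local} with the factor $C\Lambda(1+\ln(K/\Lambda))$ for finite $K\geq\Lambda$.

Scale $c$ and the flows such that $\sum_ec_e^2/w_e=1/4$. Let $Z^2$ be the left side of~\eqref{eq:local}, and assume $Z>0$. Partition $\sE$ into sets $\sE_k$ on which $k$ attains the maximum. For $e\in\sE_k$, set $y_e=w_e\nabla_e\theta^k/(2Z)$, so that $\sum_ey_e^2/w_e=1/4$. With $y^k=y\one_{\sE_k}$ and $\phi^k=L^+\nabla\tran y^k$, the symmetry of $L^+$ gives
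\begin{equation}\label{eq:dual}
\frac Z2=\sum_k(y^k)\tran\nabla\theta^k=\sum_k(f^k)\tran\nabla\phi^k\leq\sum_k\|\nabla\phi^k\|_c\;.
\end{equation}

\subsubsection{Diffusion}
The probability vector $\mu_v=\sum_{e\ni v}(c_e^2+y_e^2)/w_e$ satisfies~\eqref{eq:mu}. Define
\[
\zeta_0^k=\frac{\nabla\tran y^k}{\mu}\,,\qquad\pi_0^k(v)=\frac1K+\frac1{\mu_v}\sum_{e\in\sE_k,\,e\ni v}\frac{y_e^2}{w_e}
\]
and let $\zeta_j^k=T_j^{-1}\zeta_{j-1}^k$ and $\pi_j^k=T_j^{-1}\pi_{j-1}^k$. Then $\pi_j^k\geq1/K$, and the masses $m_k=\av{\pi_0^k}$ sum to $3/2$. Note that $t_j\Delta\zeta_j^k=\zeta_{j-1}^k-\zeta_j^k$ and that $\zeta_j^k\to0$, as $\av{\zeta_0^k}=0$. Therefore,
\begin{equation}\label{eq:series}
\nabla\phi^k=\lim_{J\to\infty}\nabla\sum_{j=1}^Jt_jT_j^{-1}\zeta_{j-1}^k\;.
\end{equation}
For each $k$, Theorem~\ref{thm:weighted} is applied to $g_j=\zeta_{j-1}^k$ with
\[
\rho_j=\min\{\pi_{j-1}^k,1/\Lambda\}\,,\qquad r_j=\min\{\pi_j^k,1/\Lambda\}\;.
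\]
Its hypothesis holds: $T_jr_j\geq T_j\pi_j^k=\pi_{j-1}^k$ where $r_j=\pi_j^k$, and $T_jr_j\geq1/\Lambda$ where $r_j=1/\Lambda$. Denote the resulting quantities by $A^k$ and $B^k$.

\subsubsection{Entropy of the Starting Bus}
Let $p_0^v=\one_{\{v\}}/\mu_v$ and $p_j^v=T_j^{-1}p_{j-1}^v$. Fix $j\geq1$ and write $p=p_j^v$. By self-adjointness,
\[
\zeta_j^k(v)=\sum_{e\in\sE_k}y_e\nabla_ep\,,\qquad\pi_j^k(v)\geq\sum_{e\in\sE_k}\frac{y_e^2}{w_e}\,\hat p_e
\]
where $\hat p_e$ is the sum of $p$ over the two ends of $e$. The Cauchy--Schwarz inequality and $(\nabla_ep)^2/\hat p_e\leq\nabla_ep\,\nabla_e\ln p$ give
\[
\sum_k\zeta_j^k(v)^2/\pi_j^k(v)\leq E(p_j^v,\ln p_j^v)\;.
\]
By the convexity of $s\ln s$,
\[
t_jE(p_j^v,\ln p_j^v)\leq\av{p_{j-1}^v\ln p_{j-1}^v}-\av{p_j^v\ln p_j^v}\;.
\]
The sum over $j$ is at most $\ln(1/\mu_v)$, whose mean under $\mu$ is at most $\Lambda$. Hence,
\[
\sum_k\sum_{j\geq1}t_j\av{(\zeta_j^k)^2/\pi_j^k}\leq\Lambda\;.
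\]
Furthermore, an eigenvector expansion shows $\av{(\zeta_j^k)^2}\leq\av{\zeta_j^k\zeta_0^k}$. By~\eqref{eq:series},
\[
\sum_k\sum_{j\geq1}t_j\av{(\zeta_j^k)^2}\leq\sum_kE(\phi^k,\phi^k)\leq1/4\;.
\]
Now use $1/\rho_j\leq1/\pi_{j-1}^k+\Lambda$ and $t_j=4t_{j-1}$. The terms with $j\geq2$ contribute at most $5\Lambda$ to $\sum_kA^k$, and those with $j=1$ vanish as $t_0\to0$. For sufficiently small $t_0$ and all $J$,
\begin{equation}\label{eq:A}
\sum_kA^k\leq6\Lambda\;.
\end{equation}

\subsubsection{Entropy of the Load Case}
Fix $k$ and omit it as a superscript. For $s\geq1/K$, let
\[
\Phi(s)=\int_{1/K}^s\ln\big(K\min\{u,1/\Lambda\}\big)\,\mathrm du\;.
\]
This function is convex, and $0\leq\Phi(s)\leq s\ln(K/\Lambda)$. At every bus,
\begin{align*}
&\Phi(\pi_{j-1})-\Phi(\pi_j)-\Phi'(\pi_j)(\pi_{j-1}-\pi_j)\\
&\qquad\geq\int_{r_j}^{\rho_j}\ln(u/r_j)\,\mathrm du\geq(\sqrt{\rho_j}-\sqrt{r_j})^2\;.
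\end{align*}
Since the truncation is monotone and does not increase differences,
\[
\av{\Phi'(\pi_j)(\pi_{j-1}-\pi_j)}=t_jE(\pi_j,\ln r_j)\geq t_jE(r_j,\ln r_j)\;.
\]
Thus $B_j\leq\av{\Phi(\pi_{j-1})}-\av{\Phi(\pi_j)}$ and $\sum_jB_j\leq m_k\ln(K/\Lambda)$.

For $i<j$, the resolvent identity gives the entrywise bound
\[
T_i^{-1}T_j^{-1}=\frac{t_jT_j^{-1}-t_iT_i^{-1}}{t_j-t_i}\leq\frac{T_j^{-1}}{1-4^{i-j}}\;.
\]
As $\prod_{l\geq1}(1-4^{-l})\geq2/3$, it follows that $\pi_j\leq\frac32T_j^{-1}\pi_0$. Hopf's maximal inequality for resolvents (cf.~\cite{Krengel}) states that, for $f\geq0$ and $s>0$,
\[
\mu\big\{\sup\nolimits_{t>0}(I+t\Delta)^{-1}f>s\big\}\leq\av f/s\;.
\]
Integration over $s\in[1/K,1/\Lambda]$ yields $\av{\max_jr_j}\leq1/K+\frac32m_k\ln(K/\Lambda)$. Summing over $k$,
\begin{equation}\label{eq:B}
\sum_kB^k\leq1+4\ln(K/\Lambda)\;.
\end{equation}

By~\eqref{eq:dual}, \eqref{eq:series}, Theorem~\ref{thm:weighted}, and the Cauchy--Schwarz inequality, $Z^2$ is at most $C$ times the product of the bounds~\eqref{eq:A} and~\eqref{eq:B}. This completes the proof of Theorem~\ref{thm:local}.

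\section{Worst-Case Grids}
\label{sec:worst}

This section proves the lower bounds. By the following lemma, it suffices to consider the linear law.

\begin{lemma}\label{lem:limit}
Consider an instance with the linear law, finitely many $\alpha$-transportable load cases, and the ratio $R$. On the same graph, there are instances with the sine law, equally many $\alpha$-transportable load cases, and $\bar\delta\to0$, whose ratios have a limit inferior of at least $R$.
\end{lemma}
\begin{IEEEproof}
Replace $\delta_e$ by $\eta\delta_e$ and the transporting flows $f_e^k$ by $f_e^k\sin(\eta\delta_e)/\delta_e$. Suppose that reinforcements with $U/V\leq R'$ serve these load cases along a sequence $\eta\to0$. The susceptances and the zero-mean angles divided by $\eta$ are bounded. A limit point serves the original load cases under the linear law with $U/V\leq R'$. Hence, $R'\geq R$.
\end{IEEEproof}

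\subsection{Case 1: Unrestricted Grid Size}

Let $N\geq K$ be a power of two, and let $h^1,\ldots,h^K\in\{\pm1\}^N$ be orthogonal rows of a Hadamard matrix. Fix $u\in(0,1]$ and a small $\delta_0>0$. The buses are the points of $\{0,\ldots,M-1\}^N$. Neighbors are joined by \emph{main lines} with susceptance $1$ and angle limit $\delta_0$, of which there are $m=N(M-1)M^{N-1}$.

For each $k$, there are $Q=(M-1)^N$ pairs of buses $(x,x+h^k)$. Join each pair by a \emph{weak line} with susceptance $\varepsilon$ and angle limit $\delta_1=uN\delta_0/\sqrt K$. Load case $d^k$ sends $\alpha\delta_0$ from $x$ to $x+h^k$ for all these pairs. Route each transfer by changing the coordinates in their natural order. For fixed $k$, a main line then lies on at most one route, so $d^k$ is $\alpha$-transportable.

Let $w$ serve the load cases with the angles $\theta^k$, and set $g^k(x)=-u\delta_0(h^k)\tran x/\sqrt K$. The limits of the weak lines give
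\[
(d^k)\tran\theta^k\leq\alpha\delta_0Q\delta_1=(d^k)\tran g^k\;.
\]
Expanding $(g^k-\theta^k)\tran L_w(g^k-\theta^k)\geq0$ thus shows $(g^k)\tran L_wg^k\geq\alpha\delta_0Q\delta_1$. The sum $\sum_k(\nabla_eg^k)^2$ equals $u^2\delta_0^2$ on main lines and, by orthogonality, $\delta_1^2$ on weak lines. In both cases, it is at most $\delta_e^2$. Summation over $k$ yields
\[
U(w)+u^2\delta_0^2m+\varepsilon KQ\delta_1^2\geq\alpha\sqrt K\,u\,\delta_0^2NQ\;.
\]
Let $\varepsilon\to0$, so that $V\to m\delta_0^2$, and then $M\to\infty$, so that $NQ/m\to1$. The supremum of $R$ is at least $\alpha\sqrt Ku-u^2$. Maximization over $u$ completes the proof of Theorem~\ref{thm:exact}.

\subsection{Case 2: Given Grid Size}

Let $p\geq1$ and $s=2r-1\geq1$ be integers, and let $N=ps$. The buses are the $n'=4^N$ points $(x,z)\in\{\pm1\}^N\times\{\pm1\}^N$. Each of the $m=Nn'$ edges of this cube carries a main line as above and a weak line with susceptance $\varepsilon$ and angle limit $u\delta_0$. Split $x$ into $p$ blocks of length $s$, with the block sums $S_1,\ldots,S_p$. For $k\leq N$, $l\leq p$, and $a\in\{\pm1\}^p$, define
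\[
\xi^{kl}=z_k\sgn S_l\,,\qquad d^{k,a}=\alpha\delta_0\sqrt r\sum_la_l\,\xi^{kl}\;.
\]
Since $-d$ is served whenever $d$ is, $N2^{p-1}$ of these load cases suffice.

\subsubsection{Transportability}
Different blocks use different edges. It is therefore enough to route the injections $\sgn(x_1+\dots+x_s)$ on $\{\pm1\}^s$ with flows of at most $1/\sqrt r$. Spread the flow evenly between consecutive layers. Between the layers with $j\geq r$ and $j-1$ positive coordinates, the total $\sum_{i\geq j}\binom si$ is shared by $j\binom sj$ edges. By log-concavity, $\sum_{i\geq j}\binom si/\binom sj$ is nonincreasing in $j$. At $j=r$, it equals $2\cdot4^{r-1}/\binom{2r}r\leq\sqrt r$. Each edge thus carries at most $\sqrt r/j\leq1/\sqrt r$, and the remaining layers are symmetric.

\subsubsection{Required Susceptance}
Let $w$ serve all load cases with the angles $\theta^{k,a}$. Put $a(x)=(\sgn S_l)_l$. By superposition,
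\[
\alpha\delta_0\sqrt r\sum_l(\xi^{kl})\tran L_w^+\xi^{kl}=\sum_{x,z}z_k\,\theta^{k,a(x)}(x,z)\leq\frac{n'u\delta_0}2
\]
because the middle sum consists of $n'/2$ angle differences along edges. Hence,
\begin{equation}\label{eq:trace}
\sum_{k,l}(\xi^{kl})\tran L_w^+\xi^{kl}\leq\frac{mu}{2\alpha\sqrt r}\;.
\end{equation}
Let $g^{kl}$ be $z_k$ times the projection of $S_l/\sqrt s$ onto $[-1,1]$. For uniform $x$, the variable $S_l/\sqrt s$ has second moment $1$ and fourth moment at most $3$. Since $\min\{|y|,1\}\geq y^2-y^4/4$, it follows that $\sum_{k,l}(\xi^{kl})\tran g^{kl}\geq pm/4$.

Furthermore, $\sum_{k,l}(\nabla_eg^{kl})^2$ is at most $4p$ along a coordinate of $z$ and at most $4N/s=4p$ along a coordinate of $x$. The Cauchy--Schwarz inequality for the form $L_w$ and~\eqref{eq:trace} give
\[
\Big(\frac{pm}4\Big)^2\leq\frac{mu}{2\alpha\sqrt r}\cdot4p\sum_ew_e\;.
\]
Thus $\sum_ew_e\geq\alpha\gamma m/u$, where $\gamma=p\sqrt r/32\geq\sqrt{Np}/46$. Every added unit of susceptance has a volume of at least $u^2\delta_0^2$. For $\varepsilon\to0$, the resulting lower bound on $R$ tends to $\alpha\gamma u-u^2$, which is $\kappa(\alpha\gamma)$ for the best $u$.

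\subsubsection{Choice of Parameters}
Given $n$ and $K$, let
\begin{align*}
N_0&=\min\{\lfloor\log_4n\rfloor,K\}\\
p&=\min\{N_0,\,1+\lfloor\log_2(K/N_0)\rfloor\}
\end{align*}
and let $s$ be the largest odd integer not exceeding $N_0/p$. Then $N_0/3\leq N\leq N_0$, $n'\leq n$, and $N2^{p-1}\leq K$. If $N_0=K$, then $Np\geq K/3$. Otherwise, $\Lambda/3\leq N_0\leq\Lambda$ and $p\geq\min\{N_0,\frac12\ln(\mathrm e+K/\Lambda)\}$. In both cases, $Np\geq\Gamma^2/27$. As $\kappa$ is strictly increasing, a smaller constant absorbs the limits in $\varepsilon$ and in Lemma~\ref{lem:limit}. This proves part~2 of Theorem~\ref{thm:main}.

\subsection{Case 3: Removal of Lines}

Both constructions use that existing lines stay in service. For sufficiently many load cases, the order $\Gamma$ persists even if the planner may shrink or dismantle lines.

\begin{proposition}
Consider the linear law, a sufficiently large $n$, and $K\geq\Lambda^4$. There is a grid of identical lines with at most $n$ buses and at most $K$ $\alpha$-transportable load cases with the following property. Every $w\geq0$ that serves them, with angle limits imposed only where $w_e>0$, has a total volume $\sum_ew_e\delta_e^2\geq\alpha\Gamma V/C$.
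\end{proposition}
\begin{IEEEproof}
Use the cube of Case~2 with main lines only and any integer $s\geq1$. There is a four-wise independent uniform family of at most $8s^2$ vectors in $\{\pm1\}^s$~\cite{Alon}. Let $\sA\subseteq\{\pm1\}^N$ consist of the vectors that repeat one member of this family in all $p$ blocks, with an arbitrary sign per block. For $y\in\nR^N$ with the blocks $y_l$, averaging over the family and comparing second and fourth moments gives
\begin{equation}\label{eq:norming}
\max_{a\in\sA}a\tran y\geq\sum_l\|y_l\|_2/\sqrt3\geq\|y\|_1/\sqrt{3s}\;.
\end{equation}
Take the load cases $\alpha\delta_0z_k(a\tran x)$ and $\alpha\delta_0x_k(a\tran z)$ for $k\leq N$ and $a\in\sA$. There are at most $16N^32^p$ of them. They are routed by flows of magnitude $\alpha\delta_0$ along the coordinates of $x$ and $z$, respectively.

By~\eqref{eq:norming}, $\sA$ spans $\nR^N$. The injections $z_kx_i$ therefore lie in the range of $L_w$; let $F^{ki}$ be their electrical flows. Multiplying the flow balance by $z_kx_i$ shows that $n'\leq2\sum_e|F_e^{ki}|$, where the sum runs over the edges along $z_k$ or $x_i$. On an edge along $z_k$, superposition, the rating, and~\eqref{eq:norming} give $\sum_i|F_e^{ki}|\leq\sqrt{3s}\,w_e/\alpha$. Edges along $x_i$ are symmetric. Summation over $k$ and $i$ yields $N^2n'\leq2\sqrt{3s}\sum_ew_e/\alpha$, so the total volume is at least $\alpha\sqrt{Np/12}\,V$.

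Finally, choose $N_0=\lfloor\log_4n\rfloor$, $p=\min\{N_0,\lfloor\log_2(K/(16N_0^3))\rfloor\}$, and $s=\lfloor N_0/p\rfloor$. Since $K/N_0^3\geq K^{1/4}$, it follows that $Np\geq\Gamma^2/C$ for large $n$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

This paper quantified the capacity benefit of the hybrid architecture by the AC reinforcement that replaces it, for lossless grids with regulated voltages. For one load case, a quarter of the existing line volume always suffices. A larger benefit requires load variation. Its worst case was determined exactly as a function of the number of load cases and, for the linear law or small angle limits, up to constants as a function of both that number and the grid size.

Several questions remain. The reinforcement in Theorem~\ref{thm:main} comes from a fixed point, for which no polynomial time algorithm is given, and it is open whether the factor $\tau$ is needed for large angles. The worst-case grids are synthetic and, for many load cases, far from planar, so geographic grids may admit smaller ratios. Losses, reactive power limits, and whole circuits are not covered.

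\appendices

\section{Proof of Lemma~\ref{lem:sweep}}
\label{apx:sweep}

Let $\Psi$ minimize $\frac12\av{\Psi T\Psi}-\av{(\omega-\chi)\Psi}$ over $\Psi\geq0$, and set $\sS=\supp\Psi$. If $\omega=0$, then $\Psi=0$. The optimality conditions state that $\omega-T\Psi\leq\chi$, with equality on $\sS$. Outside $\sS$, $T\Psi\leq0$ and thus $\omega\leq\chi$. As the supports are disjoint, $\supp\omega\subseteq\sS$.

For $g$ supported in $\sS$, define $\psi_g$ by
\[
T\psi_g+(\chi/\Psi)\psi_g=g\ \text{ on }\sS\,,\qquad\psi_g=0\ \text{ outside }\sS
\]
and let $Pg=g-T\psi_g$. This system has a nonnegative inverse, so $g\geq0$ implies $\psi_g\geq0$. On $\sS$, $Pg=(\chi/\Psi)\psi_g$. Outside $\sS$, $Pg$ is a nonnegative combination of values of $\psi_g$. Hence, $P$ is a nonnegative matrix and $\psi_gPg\geq0$. Moreover, $\psi_\omega=\Psi$, so $P\omega\leq\chi$ with equality on $\sS$.

Let $f\geq0$ be supported in $\supp\omega$. Then $f$ is at most a multiple of $\omega$, so $Pf$ is supported in $\supp\chi$, where $q=1$. Therefore,
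\begin{equation}\label{eq:mass}
\av{Pf}=\av{qPf}=\av{qf}-\av{\psi_fTq}\leq\av{qf}\;.
\end{equation}
For $f=\omega$, this gives $\av{\chi\one_\sS}\leq\av{q\omega}$. Finally, set $\psi=\psi_g$ and $\tilde g=Pg$. The Cauchy--Schwarz inequality gives $\tilde g^2\leq(P\omega)P(g^2/\omega)\leq\chi P(g^2/\omega)$, and~\eqref{eq:mass} with $f=g^2/\omega$ completes the proof.

\section{Proof of Lemma~\ref{lem:leak}}
\label{apx:leak}

The maximum principle gives $0\leq q_\lambda\leq1$, and hence $Tq_\lambda\geq1$ on $\sL_\lambda$. Let $\ell_\lambda=\av{\rho q_\lambda\one_{\sH_\lambda}}$. It vanishes if $\sL_\lambda$ or $\sH_\lambda$ is empty, so assume otherwise.

Define $z$ by $z=0$ on $\sL_\lambda$ and $Tz=\rho\one_{\sH_\lambda}$ elsewhere. The maximum principle gives $0\leq z\leq r$. From $\av{q_\lambda Tz}=\av{zTq_\lambda}=0$, it follows that
\[
\ell_\lambda=-t\sum_{v\in\sL_\lambda}(Lz)_v\;.
\]
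Define $p$ by $p=0$ on $\sL_\lambda$, $p=1$ on $\sH_\lambda$, and $Lp=0$ at the remaining buses. Then $0\leq p\leq1$. At the remaining buses, $Lz\leq0$, and on $\sH_\lambda$, $Lp\geq0$. Thus,
\[
\ell_\lambda/t\leq-(1-p)\tran Lz=z\tran Lp\leq\sum_{v\in\sH_\lambda}r_v(Lp)_v\;.
\]
The values $(Lp)_v$ on $\sH_\lambda$ sum to $E(p,p)$, and each is at most the total susceptance from $v$ to the complement of $\sH_\lambda$. Let $r_e^-\leq r_e^+$ be the values of $r$ at the ends of $e$. Then,
\begin{equation}\label{eq:leak}
\ell_\lambda/t\leq8\lambda E(p,p)+\sum_{e:\,r_e^-<4\lambda,\ r_e^+>8\lambda}w_er_e^+\;.
\end{equation}
In the last sum, $r_e^+\leq2|\nabla_er|$, and line $e$ occurs for at most $\log_2(r_e^+/r_e^-)$ values of $\lambda$. Its total over $\lambda$ is therefore at most $3E(r,\ln r)$.

For the first term, let $\xi_\lambda(s)$ be the projection of $(s-\lambda)/(3\lambda)$ onto $[0,1]$. The function $\xi_\lambda(r)$ has the boundary values of $p$, and $p$ minimizes the energy. Hence,
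\[
\lambda E(p,p)\leq\frac13\sum_ew_e|\nabla_er|\,|\nabla_e\xi_\lambda(r)|\;.
\]
As $\sum_\lambda\xi_\lambda'(s)\leq2/s$ for almost all $s$, it holds that $\sum_\lambda|\nabla_e\xi_\lambda(r)|\leq2|\nabla_e\ln r|$. The first terms in~\eqref{eq:leak} thus sum to at most $\frac{16}3E(r,\ln r)$, which completes the proof.

\section{Proof of Theorem~\ref{thm:weighted}}
\label{apx:weighted}

Sources whose density falls quickly are treated separately for each $j$. The remaining sources are treated separately for each density level, using Lemma~\ref{lem:orth} across $j$. In the first three steps, $j$ is fixed and omitted, and $a=\av{g^2/\rho}=A_j/t$.

\emph{1) Removal of the fast sources.}
With the notation of Lemma~\ref{lem:leak}, let $D=\sum_\lambda q_\lambda\one_{\sH_\lambda}$ and
\[
\sF=\{\rho>2r\}\cup\{r>2\rho\}\cup\{D>1\}\;.
\]
On the first two sets, $\rho+r\leq24(\sqrt\rho-\sqrt r)^2$. On the rest of $\sF$, $\rho+r\leq3\rho D$. Lemma~\ref{lem:leak} thus gives $\av{(\rho+r)\one_\sF}\leq27B_j$.

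Apply Lemma~\ref{lem:sweep} to $g\one_\sF$ with $\omega=\rho\one_\sF$, $\chi=r\one_{\sV\setminus\sF}$, and $q=1$. This yields $g\one_\sF=T\psi+\tilde g$, where $\psi$ is supported in a set $\sS$ with
\begin{equation}\label{eq:support}
\av{r\one_\sS}\leq\av{r\one_\sF}+\av{\chi\one_\sS}\leq27B_j\;.
\end{equation}
The function $\hat g=g\one_{\sV\setminus\sF}+\tilde g$ vanishes on $\sF$. Since $\av{\tilde g^2/r}\leq a$ and $r\leq2\rho$ outside $\sF$,
\begin{equation}\label{eq:split}
T^{-1}g=\psi+T^{-1}\hat g\,,\qquad\av{\hat g^2/\rho}\leq6a\;.
\end{equation}

\emph{2) Estimate of the fast part.}
Let $h=\psi/r$, and let $\bar r_e$ be the mean of $r$ over the ends of $e$. Then
\[
\nabla_eh\,\nabla_e(rh)=\bar r_e(\nabla_eh)^2+\tfrac12\nabla_e(h^2)\nabla_er\;.
\]
Together with $t\Delta r\geq\rho-r$, this implies
\[
\av{hT\psi}\geq\tfrac12\av{(r+\rho)h^2}+t\sum_ew_e\bar r_e(\nabla_eh)^2\;.
\]
On the other hand, $h\tilde g\geq0$ gives $\av{hT\psi}\leq\av{hg\one_\sF}\leq\frac12\av{\rho h^2}+\frac12a$. Consequently,
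\begin{equation}\label{eq:energy}
\av{rh^2}+2t\sum_ew_e\bar r_e(\nabla_eh)^2\leq a\;.
\end{equation}
Let $r_e^\pm$ be as in Appendix~\ref{apx:leak}, and let $h_e^+$ be the value of $h$ at an end where $r=r_e^+$. Then
\[
|\nabla_e\psi|\leq r_e^-|\nabla_eh|+|h_e^+||\nabla_er|\;.
\]
The first term vanishes unless $e$ has an end in $\sS$. By the Cauchy--Schwarz inequality, \eqref{eq:mu}, and~\eqref{eq:energy},
\begin{align*}
\sum_ec_er_e^-|\nabla_eh|&\leq\av{r\one_\sS}^{1/2}\big(a/(2t)\big)^{1/2}\\
\sum_ec_e|h_e^+||\nabla_er|&\leq a^{1/2}E(r,\ln r)^{1/2}
\end{align*}
where the second line uses $(\nabla_er)^2/r_e^+\leq\nabla_er\,\nabla_e\ln r$. With~\eqref{eq:support}, it follows that
\begin{equation}\label{eq:fast}
t\,\|\nabla\psi\|_c\leq5\sqrt{A_jB_j}\;.
\end{equation}

\emph{3) Sweeping to each level.}
For $\lambda\in2^{\mathbb Z}$, apply Lemma~\ref{lem:sweep} to $\hat g\one_{\sH_\lambda}$ with $\omega=\rho\one_{\sH_\lambda}$, $\chi=\lambda\one_{\sL_\lambda}$, and $q=q_\lambda$. Denote the resulting set by $\sS^\lambda$ and the swept source by $\tilde g^\lambda$. With $f^\lambda=\hat g\one_{\{r<4\lambda\}}+\tilde g^\lambda$,
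\begin{gather}
T^{-1}\hat g=T^{-1}f^\lambda\quad\text{outside }\sS^\lambda\label{eq:agree}\\
\lambda\,\mu(\sS^\lambda\cap\sL_\lambda)\leq\av{\rho q_\lambda\one_{\sH_\lambda}}\;.\label{eq:saturated}
\end{gather}
Note that $\sum_{\lambda>r/4}1/\lambda\leq8/r$, and that $\rho\leq2r$ and $D\leq1$ on $\supp\hat g$. Lemma~\ref{lem:sweep} and~\eqref{eq:split} therefore give
\begin{equation}\label{eq:levels}
\sum_\lambda\frac{\av{(f^\lambda)^2}}\lambda\leq16\av{\hat g^2/r}+2\av{D\hat g^2/\rho}\leq204\,a\;.
\end{equation}

\emph{4) Summation.}
Restore the index $j$ and define $\Omega_\lambda=\bigcup_j\sS_j^\lambda$ and
\[
\hat\phi=\sum_jt_jT_j^{-1}\hat g_j\,,\qquad\phi_\lambda=\sum_jt_jT_j^{-1}f_j^\lambda\;.
\]
By~\eqref{eq:agree}, $\hat\phi=\phi_\lambda$ outside $\Omega_\lambda$. By Lemma~\ref{lem:orth} and~\eqref{eq:levels},
\[
\sum_\lambda E(\phi_\lambda,\phi_\lambda)/\lambda\leq204A\;.
\]
Every bus in $\Omega_\lambda$ either satisfies $\max_jr_j>\lambda$ or is counted in~\eqref{eq:saturated} for some $j$. With Lemma~\ref{lem:leak},
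\[
\sum_\lambda\lambda\,\mu(\Omega_\lambda)\leq2\av{\max\nolimits_jr_j}+9\sum_jB_j\leq9B\;.
\]
Lemma~\ref{lem:sweep} shows that $\Omega_\lambda$ is empty for large $\lambda$ and equals $\sV$ for small $\lambda$. Assign each line to the smallest $\lambda$ for which it has no end in $\Omega_\lambda$. On such a line, $\nabla_e\hat\phi=\nabla_e\phi_\lambda$, and one of its ends lies in $\Omega_{\lambda/2}$. By~\eqref{eq:mu} and two applications of the Cauchy--Schwarz inequality,
\[
\|\nabla\hat\phi\|_c\leq\sum_\lambda\mu(\Omega_{\lambda/2})^{1/2}E(\phi_\lambda,\phi_\lambda)^{1/2}\leq\sqrt{18B\cdot204A}\;.
\]
Finally, \eqref{eq:fast} gives $\sum_jt_j\|\nabla\psi_j\|_c\leq5\sqrt{AB}$. In view of~\eqref{eq:split}, this completes the proof.

\end{document}
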